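# Interpreting Mutual Information Maximization via RG on the Critical Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider whether a deep network trained without labels can learn a renormalization group (RG) transformation. Koch-Janusz and Ringel proposed to train each layer by maximizing the mutual information between its output and distant data. They argued that the optimal code extracts the relevant variables and has a short-range effective Hamiltonian. We prove the first claim for the critical planar Ising model. Uniformly in the block size, their objective reduces to least-squares estimation of one scalar, the lattice spin operator. With a sufficiently large fixed receptive field and buffer, every layer of the trained network satisfies the RG equations for all correlation functions, with scaling dimension $1/8$ and an error bound independent of depth. We also disprove the second claim as a general principle. In an explicit nearest-neighbour model, the unique optimal code loses no information, yet its law has no absolutely summable Hamiltonian.

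## 1. Introduction

### 1.1 Problem description and method framework

This paper concerns the features that self-supervised training extracts from data with correlations at every scale. A common objective asks for a short code of one part of the input that is as informative as possible about another part [2, 3, 4]. Koch-Janusz and Ringel [1] applied it to lattice models. Their real-space mutual information (RSMI) method encodes a block, discards a buffer around it, and maximizes the mutual information between the code and the environment beyond the buffer. The codes form a new lattice field, on which the next layer is trained. They argued that this procedure performs RG in two senses.

**(R) Relevance.** The optimal code extracts the variables that govern the long-distance behaviour of the data.

**(L) Locality.** The field of optimal codes has a short-range Hamiltonian.

To our knowledge, (R) has not been proved for any interacting critical model in the plane, and (L) is known only under additional hypotheses. We prove (R) for the critical planar Ising model, a principal example of [1], and we give a counterexample to (L). The proof of (R) has three steps.

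Step 1. For any ferromagnet, we bound the distance between the dependence kernel of two sets of spins and a kernel of rank one.

Step 2. At the planar critical point, we identify the rank-one part with the spin operator. This determines the objective and the correlations of the code in terms of a single number.

Step 3. We show that training keeps this number bounded away from zero through arbitrarily many layers.

### 1.2 Physical principles and research objectives

The critical planar Ising model has two nontrivial relevant operators. The spin is odd under the global flip and has dimension $1/8$. The energy is even and has dimension $1$. Across a wide buffer, the spin should therefore carry almost all the information. The difficulty is that a block of radius $b$ has exponentially many configurations in $b$, and $b$ grows exponentially with depth. We need estimates that are uniform over all functions of all blocks.

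Our criterion for a correct coarse-graining is the system of RG equations for correlation functions [5]. The coarse correlations must equal the original ones at rescaled positions, up to one field renormalization constant and a remainder that is negligible at long distance. The size of the constant matters. Decimation, which keeps one spin from each block of side $\ell$, has correlations of order $(\ell|z|)^{-1/4}$ at distance $|z|$, and these vanish as $\ell\to\infty$. A coarse field remains critical only if its renormalization constant has order $\ell^{1/8}$.

Our results are summarized in the following theorem. The network is defined in Section 2.1.

**Theorem 1.1.**

1. *There are absolute positive constants $k_0,K_0,d_0,c,C$ with the following property. Let $k\ge k_0$ be odd and $K\ge K_0k$. Train a binary RSMI network with $k\times k$ receptive fields and buffer radius $K$ on the critical planar Ising model $\sigma$. Let $h^{(n)}_z$ be the standardized outputs of layer $n$. For every $n\ge1$ there is $\zeta_n$ with $ck^{n/8}\le|\zeta_n|\le Ck^{n/8}$ such that*
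$$\Big|\mathbb E\prod_{i=1}^j h^{(n)}_{z_i}-\zeta_n^{\,j}\,\mathbb E\prod_{i=1}^j\sigma_{k^nz_i}\Big|\le C_j\,d^{-(j+3)/8}$$
*whenever the mutual distances of $z_1,\dots,z_j$ are at least $d\ge d_0$. The constant $C_j$ depends only on $j$.*

2. *There is a translation-invariant nearest-neighbour Gibbs model on $\mathbb Z^2$ whose unique optimal encoder, for every nonempty buffer, retains all information about the environment. The encoded field is not a Gibbs measure for any absolutely summable interaction.*

For even $j$ and distances comparable to $d$, the main term in part 1 is at least of order $d^{-j/8}$. The remainder is thus smaller by a factor $d^{-3/8}$ at every depth, although the training objective makes no reference to the exponent $1/8$.

### 1.3 Related works

Mehta and Schwab [6] related restricted Boltzmann machines to variational RG. The scope of this analogy was examined in [7, 8]. The RSMI method was introduced in [1] and developed numerically in [9].

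The closest work on (R) is by Gordon, Banerjee, Koch-Janusz and Ringel [10]. They connect the information bottleneck to the operators of lowest dimension through a transfer-matrix and conformal field theory calculation on a long cylinder. Our theorem gives error bounds in the plane, uniformly in the block size, and it covers the iterated procedure.

For (L), Lenggenhager et al. [11] showed that an encoder which loses no information does not increase the interaction range, under genericity assumptions. Bertoni and Renes [12] argued that short-range information is the appropriate quantity for controlling the couplings. Our example shows that losing no information across a buffer does not by itself imply even summable couplings.

Several ingredients come from elsewhere. The expansion of mutual information in the singular modes of a weak dependence kernel is standard; see [13]. Gheissari, Hongler and Park [14] obtained asymptotics for a fixed Ising pattern under deterministic boundary conditions, whereas we need random boundary conditions and growing blocks. The inequality in Step 1 is Ginibre's [15], applied to a contracted graph. Controlling odd correlations by even ones with such inequalities goes back to Lebowitz [16]. Non-Gibbsian images of Gibbs measures are studied in [17], and our counterexample uses the device of two regions joined by a distant bond from [18].

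### 1.4 Structure of the paper

Section 2 defines the network and states the known results that we use. Section 3 carries out the three steps and constructs the counterexample. Section 4 discusses the scope of the results and the remaining questions.

## 2. Backgrounds

### 2.1 Network: structure, data and training objective

Write $|x|$ for the supremum norm, $\Lambda_R=\{x\in\mathbb Z^2:|x|\le R\}$ and $\partial\Lambda_R=\{x:|x|=R\}$. The data $\sigma\in\{\pm1\}^{\mathbb Z^2}$ follow the unique Gibbs measure of the nearest-neighbour Ising model at zero field and critical temperature. The symbols $+$ and $-$ also denote constant configurations. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute and may change between occurrences.

Fix integers $1\le b<L$ and put $\delta=b/L$. The *block* is $X=\sigma_{\Lambda_b}$ and the *environment* is $\mathcal E=(\sigma_x)_{|x|\ge L}$. The inner ring of the environment is $Z=\sigma_{\partial\Lambda_L}$.

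An *encoder* produces a code $H$ from $X$, and an *observation* produces a variable $Y$ from $\mathcal E$. Both may use independent private randomness. By the Markov property, $H-X-Z-Y$ is a Markov chain. The RSMI objective is the mutual information $I(H;Y)$, measured in nats.

The deep network has an odd parameter $k\ge3$ and an integer parameter $K\ge k$. Set $H^{(0)}_z=\sigma_z$. The unit $H^{(n)}_z\in\{\pm1\}$ is produced from the $k^2$ units
$$\big(H^{(n-1)}_{kz+y}:|y|\le (k-1)/2\big)$$
by a Markov kernel that is shared across $z$ and applied independently. With the lower layers frozen, this kernel is chosen to maximize
$$I\big(H^{(n)}_0;Y_n\big),\qquad Y_n=\big(H^{(n-1)}_z:K\le|z|\le3K\big).\tag{1}$$
A maximizer exists by compactness, and any maximizer is allowed. Every layer thus solves a finite problem of the same size. Viewed as a function of the data, $H_0^{(n)}$ is an encoder of the block of radius $b_n=(k^n-1)/2$.

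### 2.2 Ferromagnets and the critical Ising model

A *ferromagnet* is a law on finitely many spins proportional to $\exp(\sum J_{xy}\sigma_x\sigma_y)$, with $J_{xy}\ge0$. Conditioning a set of spins to be constant gives another ferromagnet, in which the set is contracted to a vertex. We use two classical facts.

**(F1)** Every marginal $p$ satisfies $p(u\vee u')p(u\wedge u')\ge p(u)p(u')$ [19]. By summation, $\mathbb P(\sigma_W=+\mid\sigma_V=v)$ is increasing in $v$ for disjoint $V,W$.

**(F2)** Every product of spins has nonnegative mean, and any two such products have nonnegative covariance. These are the Griffiths inequalities [15].

The critical Ising model is a weak limit of ferromagnets and gives positive probability to every finite pattern. The inequalities between marginal probabilities proved below therefore pass to it.

In the Edwards–Sokal coupling [20], each edge with equal spins is opened independently with a fixed probability $p_c$. The open edges follow the critical random-cluster measure $\phi$ with cluster weight $2$. Given the edges, the clusters have independent uniform signs. We use three known estimates.

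**(I1)** $\mathbb E[\sigma_x\sigma_y]\asymp(1+|x-y|)^{-1/4}$; see [21].

**(I2)** For $1\le\rho<R$, under any boundary condition on the annulus, an open path joins $\partial\Lambda_\rho$ to $\partial\Lambda_R$ with probability at most $C(\rho/R)^{1/8}$. This is the one-arm estimate with quasi-multiplicativity [21, 22]. With (F1), it gives
$$|\mathbb E[\sigma_0\mid\sigma_{\partial\Lambda_R}]|\le CR^{-1/8}.$$

**(I3)** Suppose $R\ge2\rho\ge2$, the event $\mathcal A$ depends on edges in $\Lambda_\rho$, and $\mathcal B$ depends on edges outside $\Lambda_R$. Then
$$|\phi(\mathcal A\cap\mathcal B)-\phi(\mathcal A)\phi(\mathcal B)|\le C\,\frac{\rho}{R}\,\phi(\mathcal A)\phi(\mathcal B).$$

For (I3), Theorem 1.6 of [23] gives the bound with $\Delta(R)/\Delta(\rho)$ in place of $\rho/R$. Here $\Delta(R)$ is the difference between the wired and free probabilities in $\Lambda_R$ that a central edge is open. By [24] and monotonicity in the domain, $\Delta(R)\asymp1/R$.

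## 3. Method and results

### 3.1 The relevant variable of a block

#### 3.1.1 A rank-one approximation for ferromagnets

We begin with Step 1. Let $V,W$ be disjoint finite nonempty sets of sites. Write $p(v,\tau)$ for the joint law of their spins, and put
$$r(v,\tau)=\frac{p(v,\tau)}{p_V(v)p_W(\tau)}.$$
Means and norms of functions of $(v,\tau)$ are taken under the product $p_V\otimes p_W$. Averaging $r$ over either argument gives $1$. Define
$$r_e(v,\tau)=\tfrac12\big(r(v,\tau)+r(v,-\tau)\big),\qquad r_o(v,\tau)=\tfrac12\big(r(v,\tau)-r(v,-\tau)\big).$$
By flip symmetry, $r_e$ is even and $r_o$ is odd in each argument.

Put $\varepsilon=r_e(+,+)-1$ and $a=r_o(+,+)$. Let $\mathcal C_V$ be the event that the spins on $V$ are constant. For $x\in V$ and $y\in W$, the definitions give
$$1+\varepsilon=\frac{\mathbb P(\mathcal C_V\cap\mathcal C_W)}{\mathbb P(\mathcal C_V)\mathbb P(\mathcal C_W)},\qquad a=(1+\varepsilon)\,\mathbb E[\sigma_x\sigma_y\mid\mathcal C_V\cap\mathcal C_W].\tag{2}$$

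**Proposition 3.1.** *Consider a ferromagnet or the critical Ising model, and suppose $0<a\le1/10$. Set $\alpha(v)=r_o(v,+)/a$ and $m(\tau)=r_o(+,\tau)$. Then $\varepsilon\ge0$ and*
$$|\alpha|\le1,\qquad|m|\le a,\qquad|r-1|\le6a,\qquad\|r-1-\alpha\otimes m\|_2\le4\sqrt\varepsilon.$$

**Proof.** Put $R_o=r_o-\alpha\otimes m$ and
$$D(v,\tau)=(1+\varepsilon)r_e(v,\tau)-r_e(v,+)r_e(+,\tau).$$
We first prove the pointwise inequality
$$a|R_o|\le D.\tag{3}$$
Both sides vanish if $v$ or $\tau$ is constant. Otherwise, contract the four sets $\{v=+1\}$, $\{v=-1\}$, $\{\tau=+1\}$, $\{\tau=-1\}$ to vertices $1,2,3,4$. Let $\pi$ be the law of these four spins.

Take independent copies $\sigma,\sigma'$ of the contracted model, and set $\eta_x=\sigma_x\sigma'_x$. Given $\eta$, the field $\sigma$ is a ferromagnet with couplings $J_{xy}(1+\eta_x\eta_y)$. By (F2), $\sigma_1\sigma_2\sigma_3\sigma_4$ has nonnegative conditional mean. Integrating over the event $(\eta_1,\eta_2,\eta_3,\eta_4)=(+,-,+,-)$ gives
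$$\sum_{s\in\{\pm1\}^4}s_1s_2s_3s_4\,\pi(s)\,\pi(s_1,-s_2,s_3,-s_4)\ge0.$$
The summand is invariant under flipping all coordinates, and under flipping coordinates $2$ and $4$. We may therefore restrict to $s_1=s_2=+1$. The four remaining terms give
$$p(+,+)p(v,\tau)+p(+,-)p(v,-\tau)\ge p(+,\tau)p(v,+)+p(+,-\tau)p(v,-).$$
After division by $2p_V(+)p_V(v)p_W(+)p_W(\tau)$, this reads $D+aR_o\ge0$. Replacing $\tau$ by $-\tau$ gives $D-aR_o\ge0$, which proves (3).

The mean of $D$ is $(1+\varepsilon)-1=\varepsilon$. Hence
$$\varepsilon\ge0,\qquad\|D\|_1=\varepsilon,\qquad\|R_o\|_1\le\varepsilon/a.\tag{4}$$

Next we prove the uniform bounds. By (F1), $r(v,+)$ increases and $r(v,-)$ decreases in $v$. Thus $\alpha$ is odd and increasing with $\alpha(+)=1$, so $|\alpha|\le1$. Similarly $|m|\le a$.

The minimum of $r(\cdot,+)$ is $1+\varepsilon-a$. It cannot exceed the mean $1$, so $\varepsilon\le a$. It follows that $r(v,\pm)$ and $r(\pm,\tau)$ lie in $[1-a,1+2a]$. Applying (F1) twice,
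$$1-4a\le\frac{r(v,+)r(+,\tau)}{r(+,+)}\le r(v,\tau)\le\frac{r(+,\tau)r(v,-)}{r(+,-)}\le1+6a.$$
In particular $|R_o|\le7a$, and (4) yields $\|R_o\|_2^2\le7\varepsilon$.

It remains to treat the even part. Put $F(v)=r_e(v,+)$ and $G(\tau)=r_e(+,\tau)$, so that
$$F(v)=\mathbb P(\mathcal C_W\mid\sigma_V=v)/\mathbb P(\mathcal C_W).$$
For nonconstant $v$, contract only $\{v=+1\}$ and $\{v=-1\}$, to vertices $1$ and $2$. For any $y_0\in W$, the indicator of $\mathcal C_W$ is $\prod_{y\in W}(1+\sigma_{y_0}\sigma_y)/2$. By (F2), it has nonnegative covariance with $\sigma_1\sigma_2$. This says that $F(v)\le F(+)=1+\varepsilon$.

Since $F$ has mean $1$, we obtain $\|F-1\|_1\le2\varepsilon$. The same holds for $G$, and so $\|F\otimes G-1\|_1\le4\varepsilon$. The identity
$$r_e-1=D-\varepsilon r_e+(F\otimes G-1)$$
gives $\|r_e-1\|_1\le6\varepsilon$. Therefore $\|r_e-1\|_2^2\le36a\varepsilon\le4\varepsilon$. Finally, $r_e-1$ and $R_o$ are orthogonal, so their sum has squared norm at most $11\varepsilon$. $\square$

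The bound does not depend on the graph or on the sizes of $V$ and $W$. This is what makes the later estimates uniform in depth.

#### 3.1.2 The spin operator at the critical point

For the critical Ising model, take $V=\Lambda_b$ and $W=\partial\Lambda_L$. We use the reference observable
$$f_0(X)=b^{1/8}\,\mathbb E[\sigma_0\mid\sigma_{\partial\Lambda_b}].$$
It is centred, and $|f_0|\le C$ by (I2). By the Markov property, $\mathbb E[f_0\sigma_x]=b^{1/8}\mathbb E[\sigma_0\sigma_x]$ for $x\notin\Lambda_b$.

**Proposition 3.2.** *For every $b\ge1$, the limit*
$$\psi(v)=\lim_{|x|\to\infty}\frac{\mathbb E[\sigma_x\mid X=v]}{\mathbb E[\sigma_x\mid X=+]}\tag{5}$$
*exists. It is odd, increasing, bounded by $1$ in absolute value, and depends only on the boundary of the block. Moreover,*
$$A:=\mathbb E[f_0\psi]\asymp1,\qquad\|\psi\|_2\asymp1.$$
*There is an absolute $\delta_0>0$ such that, for $\delta=b/L\le\delta_0$,*
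$$|r-1|\le\min\{C\delta^{1/8},3/5\},\qquad\|m\|_2\asymp\delta^{1/8},\qquad\|r-1-\psi\otimes m\|_2\le C\delta^{1/2}.\tag{6}$$

We call $\psi$ the *spin operator* of the block.

**Proof.** Let $\mathcal A$ and $\mathcal B$ be the events that all edges within $V$, respectively within $W$, are open. Both sets are connected. The probabilities of $\mathcal A$, $\mathcal B$ and $\mathcal A\cap\mathcal B$ therefore equal those of $\mathcal C_V$, $\mathcal C_W$ and $\mathcal C_V\cap\mathcal C_W$, multiplied by $p_c$ for each edge involved. The spin law given $\mathcal A\cap\mathcal B$ equals the spin law given $\mathcal C_V\cap\mathcal C_W$. Thus (2) becomes
$$1+\varepsilon=\frac{\phi(\mathcal A\cap\mathcal B)}{\phi(\mathcal A)\phi(\mathcal B)},\qquad a=(1+\varepsilon)\,\phi(V\leftrightarrow W\mid\mathcal A\cap\mathcal B).$$
For small $\delta$, (I3) and (I2) give $\varepsilon\le C\delta$ and $0<a\le C\delta^{1/8}$. Proposition 3.1 then applies. Write $\alpha_L$ for its function $\alpha$.

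Let $\psi^x$ be the ratio in (5), and suppose $2L\le|x|\le4L$. By monotonicity, $|\mathbb E[\sigma_x\mid X]|\le\mathbb E[\sigma_x\mid X=+]$. Testing against $f_0$ and using (I1),
$$\mathbb E[\sigma_x\mid X=+]\ge c\,b^{1/8}L^{-1/4}.$$
The function $g(\tau)=\mathbb E[\sigma_x\mid Z=\tau]$ is odd. Applying (I2) to the box $x+\Lambda_{L-1}$ gives $|g|\le CL^{-1/8}$. The Markov property gives $\mathbb E[\sigma_x\mid X=v]=\sum_\tau p_W(\tau)r_o(v,\tau)g(\tau)$, and hence
$$\mathbb E[\sigma_x\mid X=v]-\alpha_L(v)\,\mathbb E[\sigma_x\mid X=+]=\sum_\tau p_W(\tau)R_o(v,\tau)g(\tau).$$
By Cauchy–Schwarz,
$$\|\psi^x-\alpha_L\|_2\le C\,\frac{\delta^{1/2}L^{-1/8}}{b^{1/8}L^{-1/4}}=C\delta^{3/8}.\tag{7}$$

A point with $|x|=4L$ is admissible in (7) for every radius $L'\in[L,2L]$. Thus $\|\alpha_{L'}-\alpha_L\|_2\le C\delta^{3/8}$. Summing over dyadic scales shows that $\alpha_L$ has a limit $\psi$, with $\|\alpha_L-\psi\|_2\le C\delta^{3/8}$.

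By (7), $\psi^x\to\psi$. The convergence is pointwise because $X$ takes finitely many values, each with positive probability. The symmetry, monotonicity, bound and dependence on the boundary are inherited from $\psi^x$. Since $|m|\le C\delta^{1/8}$, Proposition 3.1 gives all the upper bounds in (6). They imply that every centred $f$ satisfies
$$\big\|\mathbb E[f(X)\mid Z]-\mathbb E[f\psi]\,m(Z)\big\|_2\le C\delta^{1/2}\|f\|_2,\qquad\big|\mathbb E[f(X)\mid Z]\big|\le C\delta^{1/8}\|f\|_2.\tag{8}$$

For the lower bounds, consider the sum of the spins in $(3L,0)+\Lambda_L$. By (I1), its variance is of order $L^{15/4}$. Let $M$ be this sum divided by its standard deviation. Then (I1), the Markov property and (8) give
$$c\delta^{1/8}\le\mathbb E[f_0M]\le\|\mathbb E[f_0\mid Z]\|_2\le|A|\,\|m\|_2+C\delta^{1/2}.$$
We know that $|A|\le C$ and $\|m\|_2\le C\delta^{1/8}$. For sufficiently small $\delta_0$, it follows that $|A|\ge c$ and $\|m\|_2\ge c\delta^{1/8}$. Finally, $A=\lim\mathbb E[f_0\psi^x]\ge0$, and $\|\psi\|_2\ge A/\|f_0\|_2\ge c$. $\square$

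### 3.2 One trained layer and its RG equations

To complete Step 2, define for any encoder
$$Q(H)=\operatorname{Var}\mathbb E[\psi\mid H]=\|\psi\|_2^2-\mathbb E\big(\psi-\mathbb E[\psi\mid H]\big)^2.$$
Maximizing $Q$ is the same as minimizing the mean squared error in estimating $\psi$ from the code. For a nonconstant code with values $\pm1$,
$$Q(H)=\frac{\operatorname{Cov}(H,\psi)^2}{\operatorname{Var}H}\le\operatorname{Var}H\le1,\tag{9}$$
because $|\operatorname{Cov}(H,\psi)|\le\mathbb E|H-\mathbb EH|=\operatorname{Var}H$.

**Theorem 3.3.** *After decreasing $\delta_0$ if necessary, the following hold for all $b\ge1$ and $\delta\le\delta_0$.*

*(a) For every encoder $H$ and observation $Y$,*
$$I(H;Y)=\tfrac12\,Q(H)\operatorname{Var}\mathbb E[m\mid Y]+O(\delta^{3/8}).\tag{10}$$
*In particular, $I(H;\mathcal E)=\lambda\big(Q(H)+O(\delta^{1/8})\big)$, where $\lambda\asymp\delta^{1/4}$ does not depend on $H$.*

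*(b) Quantizing $\psi$ to $j$ bits retains at least a fraction $1-C4^{-j}-C\delta^{1/8}$ of $I(X;\mathcal E)$.*

*(c) If $H$ maximizes $I(H;\mathcal E)$ among binary encoders, then $Q(H)\ge c$. After possibly exchanging its two labels, there is a threshold $\theta$ such that*
$$\mathbb E\big[\,|\psi-\theta|\,\mathbf 1\{H\ne\operatorname{sign}(\psi-\theta)\}\big]\le C\delta^{1/8}.$$

Here and below $\operatorname{sign}0=1$.

**Proof.** (a) Let $r_{HY}$ be the density of $(H,Y)$ relative to the product of its marginals. Under the law that makes $(X,H)$ independent of $(Z,Y)$, it is the conditional expectation of $r(X,Z)$ given $(H,Y)$. By (6), $u=r_{HY}-1$ satisfies $|u|\le\min\{C\delta^{1/8},3/5\}$ and
$$\big\|u-\mathbb E[\psi\mid H]\otimes\mathbb E[m\mid Y]\big\|_2\le C\delta^{1/2}.\tag{11}$$
Since $u$ has mean zero under the product law, Taylor's formula gives
$$I(H;Y)=\mathbb E_\otimes[(1+u)\log(1+u)]=\tfrac12\|u\|_2^2+O(\delta^{3/8}).$$
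Both $\psi$ and $m$ are centred. Hence (11) gives $\|u\|_2^2=Q(H)\operatorname{Var}\mathbb E[m\mid Y]+O(\delta^{5/8})$, which proves (10). For $Y=\mathcal E$, take $\lambda=\|m\|_2^2/2$.

(b) Dividing $[-1,1]$ into $2^j$ equal intervals gives $Q(H)\ge\|\psi\|_2^2-4^{-j}$. Apply (a) to this encoder and to $H=X$, and use $\|\psi\|_2\ge c$.

(c) By (9) and $|\psi|\le1$,
$$Q(\operatorname{sign}\psi)\ge(\mathbb E|\psi|)^2\ge\|\psi\|_2^4\ge c.$$
By (a), the maximizer satisfies $Q(H)\ge Q(H')-C\delta^{1/8}$ for every binary encoder $H'$. So $Q(H)\ge c$ when $\delta_0$ is small.

Put $\mu_\pm=\mathbb E[\psi\mid H=\pm1]$, with labels chosen so that $\mu_+>\mu_-$. Then $\mu_+-\mu_-\ge2\sqrt{Q(H)}\ge c$. Take $\theta=(\mu_++\mu_-)/2$ and $H'=\operatorname{sign}(\psi-\theta)$. We obtain
$$C\delta^{1/8}\ge Q(H')-Q(H)\ge\mathbb E(\psi-\mu_H)^2-\mathbb E(\psi-\mu_{H'})^2.$$
The last difference equals $2(\mu_+-\mu_-)\,\mathbb E[|\psi-\theta|\mathbf 1\{H\ne H'\}]$. $\square$

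Part (a) is uniform over encoders, so it applies under any constraint on the architecture, the alphabet or the rate $I(H;X)$. In each case, a maximizer of $I(H;\mathcal E)$ estimates the spin operator within $O(\delta^{1/8})$ of the best mean squared error that the constraint allows. The same number $Q$ also determines the correlations of the encoded field.

**Theorem 3.4.** *Let $\ell=2b+1\ge3$. Apply a nonconstant binary encoder independently to the blocks $X_z=\sigma_{\ell z+\Lambda_b}$, and let $h_z$ be the standardized codes. There is $\zeta$ with $|\zeta|\asymp\ell^{1/8}\sqrt{Q(H)}$ such that*
$$\Big|\mathbb E\prod_{i=1}^jh_{z_i}-\zeta^j\,\mathbb E\prod_{i=1}^j\sigma_{\ell z_i}\Big|\le C_j\,d^{-(j+3)/8}\tag{12}$$
*whenever the mutual distances of the $z_i$ are at least $d\ge d_0:=1/\delta_0$.*

**Proof.** We may round $d$ up to an integer. Put $f(X_0)=\mathbb E[h_0\mid X_0]$. Then $f$ is centred, $\|f\|_2\le1$, and $\mathbb E[f\psi]^2=Q(H)$ by (9). Define
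$$\tilde f=\frac{\mathbb E[f\psi]}{A}\,f_0,\qquad\zeta=\frac{\mathbb E[f\psi]}{A}\,b^{1/8}.$$
Then $\|\tilde f\|_2\le C$ and $\mathbb E[(f-\tilde f)\psi]=0$. Independence of the encoders and the Markov property give, respectively,
$$\mathbb E\prod_ih_{z_i}=\mathbb E\prod_if(X_{z_i}),\qquad\zeta^j\,\mathbb E\prod_i\sigma_{\ell z_i}=\mathbb E\prod_i\tilde f(X_{z_i}).$$

Take $L=bd$, so that $\delta=1/d$ and the boxes $\ell z_i+\Lambda_L$ are disjoint. Given their boundary rings $Z_i$, the blocks are independent, and the law of each depends only on its own ring. The two expectations are therefore $\mathbb E\prod_iT_i$ and $\mathbb E\prod_i\tilde T_i$, where
$$T_i=\mathbb E[f(X_{z_i})\mid Z_i],\qquad\tilde T_i=\mathbb E[\tilde f(X_{z_i})\mid Z_i].$$
By (8), $|T_i|,|\tilde T_i|\le Cd^{-1/8}$ and $\|T_i-\tilde T_i\|_2\le Cd^{-1/2}$. Replacing the factors one at a time costs at most $jC^jd^{-(j-1)/8-1/2}$, which is (12). $\square$

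### 3.3 The deep network

We now carry out Step 3. A layer sees only the bits produced by the preceding layer, so it could lose a fixed fraction of $Q$ each time. The next theorem excludes this. The reason is that the remainder in (12) decays faster than the main term, so averaging over a receptive field restores a weak signal.

**Theorem 3.5.** *There are absolute constants $q,k_0,K_0>0$ such that, for odd $k\ge k_0$ and $K\ge K_0k$, the network trained by (1) satisfies*
$$Q_n:=Q(H_0^{(n)})\ge q\qquad\text{for all }n\ge1.$$
*Here $Q$ refers to the spin operator of $\Lambda_{b_n}$. Moreover, $Q_n$ is within $C(k/K)^{1/8}$ of the largest value attainable by a binary unit with the same $k^2$ inputs.*

**Proof.** We fix $q\in(0,1]$ at the end. Until then, no constant depends on $q$. Suppose $k\ge q^{-8/3}$ and $K\ge K_0k$. Set $Q_0=1$, and assume inductively that $\bar Q:=Q_{n-1}\ge q$.

Let $h_z$ be the standardized units of layer $n-1$. For $z\ne0$,
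$$c\bar Q|z|^{-1/4}-C|z|^{-5/8}\le\mathbb E[h_0h_z]\le C\bar Q|z|^{-1/4}+C|z|^{-5/8}.\tag{13}$$
For $n=1$ this follows from (I1). For $n>1$ it follows from Theorem 3.4 and (I1). The distances $|z|<d_0$ are covered by increasing $C$.

Let $S$ be the average of $h_z$ over $|z|\le(k-1)/2$, and let $S'$ be the average over $(2K,0)+\Lambda_K$. Our assumptions give $k^{-3/8}\le\bar Q$ and $K^{-3/8}\le K_0^{-3/8}\bar Q$. Summing (13), for a sufficiently large absolute $K_0$ we obtain
$$\operatorname{Var}S\le C\bar Qk^{-1/4},\qquad\operatorname{Var}S'\le C\bar QK^{-1/4},\qquad\mathbb E[SS']\ge c\bar QK^{-1/4}.$$
The factor $\bar Q$ cancels in the correlation coefficient:
$$\operatorname{Corr}(S,S')\ge c\,(k/K)^{1/8}.\tag{14}$$

Take $b=b_n$ and $L=(K-1)k^{n-1}$, so that $k/(3K)\le\delta\le k/K$. The vector $U$ of the $k^2$ inputs of $H_0^{(n)}$ is an encoder of $\Lambda_b$. The vector $Y_n$ is an observation of the spins with $|x|\ge L$. Since $S$ is a function of $U$ and $S'$ is a function of $Y_n$, Cauchy–Schwarz, (14) and (11) give
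$$c\delta^{1/8}\le\|r_{UY_n}-1\|_2\le\big(Q(U)\operatorname{Var}\mathbb E[m\mid Y_n]\big)^{1/2}+C\delta^{1/2}.$$
We always have $Q(U)\le1$ and $\operatorname{Var}\mathbb E[m\mid Y_n]\le C\delta^{1/4}$. Hence there is an absolute $c_1\in(0,1]$ such that, for all sufficiently large $K_0$,
$$Q(U)\ge c_1,\qquad\operatorname{Var}\mathbb E[m\mid Y_n]\ge c_1\delta^{1/4}.\tag{15}$$

By (10) and (15), the maximizer of (1) satisfies
$$Q_n\ge Q(H')-C\delta^{1/8}$$
for every binary unit $H'$ computed from $U$. This is the second assertion.

Now put $\varphi=\mathbb E[\psi\mid U]$ and $H'=\operatorname{sign}\varphi$. Since $|\varphi|\le1$, (9) gives
$$Q(H')\ge(\mathbb E|\varphi|)^2\ge Q(U)^2\ge c_1^2.$$
Choose $q=c_1^2/2$ and $k_0=q^{-8/3}$, and increase $K_0$ until $CK_0^{-1/8}\le q$. Then $Q_n\ge q$, which closes the induction. $\square$

Theorem 3.5 and Theorem 3.4 with $\ell=k^n$ prove part 1 of Theorem 1.1. By (9), we also have $\operatorname{Var}H_0^{(n)}\ge q$. Thus, for $|z|$ larger than an absolute constant,
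$$\operatorname{Cov}\big(H_0^{(n)},H_z^{(n)}\big)\asymp|z|^{-1/4}\qquad\text{uniformly in }n.$$
Every weak limit point of the layers therefore has the critical Ising decay.

### 3.4 Failure of locality

We turn to claim (L). In this subsection each site $x\in\mathbb Z^2$ represents a block with state $\xi_x$, and $\mathcal E_L=(\xi_x)_{|x|\ge L}$. An interaction $(\Phi_B)$, indexed by finite sets, is *absolutely summable* if $\sum_{B\ni x}\|\Phi_B\|_\infty<\infty$ for every $x$. The single-site conditional probabilities of its Gibbs measures have positive continuous versions [17].

**Theorem 3.6.** *There is a translation-invariant Gibbs measure with $36$ states per site and a bounded nearest-neighbour interaction, together with a deterministic encoder $H^*$ with $18$ values, such that:*

*(a) For every $L\ge2$, $I(H^*_0;\mathcal E_L)=I(\xi_0;\mathcal E_L)>0$. Every optimal encoder with $18$ values is a relabelling of $H^*$.*

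*(b) The law of $(H_x^*)$ is not Gibbs for any absolutely summable interaction.*

**Proof.** Let $\xi_x=(s_x,t_x,g_x)$ with $s_x,t_x\in\{\pm1\}$. The pair $g_x\in\{-1,0,1\}^2$ labels the edges from $x$ to $x+e_1$ and to $x+e_2$. Fix an injective map $w:\{-1,0,1\}^2\to[1,2]$ and write $w_x=w(g_x)$. Put $\kappa=0.99$ and $\gamma=1/4$. We generate the field in three stages.

1. The $s_x$ are independent and uniform.
2. Given $s$, the edge labels are independent, with $\mathbb P(g_{xy}=i\mid s)=(1+\kappa i s_xs_y)/3$.
3. Given $(s,g)$, the rows of $t$ are independent flip-symmetric Markov chains, with $\mathbb E[t_xt_{x+e_1}\mid s,g]=\gamma w_{x+e_1}/w_x$.

The marginal on any box is proportional to
$$\prod_{\{x,y\}}\big(1+\kappa g_{xy}s_xs_y\big)\prod_{\{x,x+e_1\}}\Big(1+\gamma t_xt_{x+e_1}\frac{w_{x+e_1}}{w_x}\Big),\tag{16}$$
where the products run over edges inside the box. All factors are positive, so the measure is Gibbs for a bounded nearest-neighbour interaction. Define $H_x^*=(t_x,g_x)$.

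(a) For $L\ge2$, the pair $(s_0,g_0)$ is independent of $(s_x,g_x)_{|x|\ge L}$, because they use disjoint sets of signs $s$ and independent edge noise. Along a row, the correlations of $t$ telescope:
$$\mathbb E[t_xt_{x+ie_1}\mid s,g]=\gamma^iw_{x+ie_1}/w_x.$$
They do not depend on the intermediate labels. Write subscripts $\pm$ for the sites $\pm Le_1$. The density of $(\xi_0,\mathcal E_L)$ relative to the product of its marginals is therefore
$$\frac{(1+\gamma^Lt_-t_0w_0/w_-)(1+\gamma^Lt_0t_+w_+/w_0)}{1+\gamma^{2L}t_-t_+w_+/w_-}.$$
It depends on $\xi_0$ only through $H_0^*$, so $H_0^*$ retains all the information. Also,
$$\mathbb E[t_+/w_+\mid\xi_0]=\gamma^Lt_0/w_0.$$
The $18$ values of $H_0^*$ thus give distinct conditional laws of $\mathcal E_L$, and the information is positive.

Any optimal $H$ attains equality in the data processing inequality. It therefore determines the conditional law of $\mathcal E_L$ given $\xi_0$, and so it determines $H_0^*$. With only $18$ values available, it is a relabelling of $H_0^*$.

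(b) For $n\ge2$, consider the rectangle $B_n=[-n,n+1]\times[-n,n]$. Let $e=\{(0,0),(1,0)\}$ and $e'=\{(0,n),(1,n)\}$. Define events $\mathcal D_n^\pm$ by the following conditions.

- The field $t$ equals $+1$ on $B_n$.
- Edges with exactly one endpoint in $B_n$ have label $0$.
- Among the edges of $B_n$ joining columns $0$ and $1$, the label of $e$ is unspecified, $g_{e'}=\pm1$, and the other labels are $0$.
- All remaining edges of $B_n$ have label $1$.

Both events have positive probability. They prescribe the same encoded configuration on $\Lambda_{n-1}$, apart from the unspecified label $g_e$.

Sum (16) over $s$ in any larger box. The zero labels separate $B_n$ from its exterior, and its two halves are joined only by $e$ and $e'$. Let $\chi_n$ be the correlation of $s_{(0,0)}$ and $s_{(0,n)}$ in the free Ising model on $[-n,0]\times[-n,n]$ with edge weights $1+\kappa s_xs_y$. By reflection and flip symmetry, the sum depends on $g_e$ through the factor $1+\kappa^2g_eg_{e'}\chi_n^2$ and the two $t$-factors at the origin.

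On $\mathcal D_n^\pm$, the conditional odds of $g_e=1$ against $g_e=-1$, given the other encoded coordinates in the box, are therefore
$$c_*\,\frac{1\pm\kappa^2\chi_n^2}{1\mp\kappa^2\chi_n^2}.\tag{17}$$
The constant $c_*>0$ comes from the $t$-factors and depends on neither $n$ nor the sign. By martingale convergence, (17) also holds given all other encoded coordinates in $\mathbb Z^2$.

We bound $\chi_n$ by a Peierls argument. If its two spins differ, some minimal edge cut separating them consists of disagreeing edges. Flipping one side shows that a given cut of $i$ edges has this property with probability at most $((1-\kappa)/(1+\kappa))^i=199^{-i}$.

The cut is dual to a path from the boundary segment between the two sites to the rest of the boundary. Its first edge lies within distance $i$ of an endpoint of that segment. There are thus at most $2i\,3^i$ such cuts, and
$$\chi_n\ge1-2\sum_{i\ge1}2i\,(3/199)^i\ge\tfrac12.$$
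The two values in (17) consequently differ by a fixed positive amount, on configurations that agree in arbitrarily large boxes. A continuous version of the odds would be uniformly continuous on the compact configuration space, so no such version exists. $\square$

This proves part 2 of Theorem 1.1. The discarded signs carry no additional information across the buffer. Once the codes inside the buffer are fixed, however, those signs can transmit influence over any distance.

## 4. Conclusion and future works

We have identified what mutual information maximization learns from the critical planar Ising model. Its optimal codes are nearly optimal least-squares summaries of the spin operator. When training is repeated layer by layer, the network finds the correct field renormalization and satisfies the RG equations at every depth. The objective alone does not guarantee a local effective Hamiltonian.

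Three questions remain open.

(1) We control all limit points of the layers, but we do not prove that the layers converge to a single fixed point. Our theorem also concerns population optima with sufficiently large $k$ and $K/k$. Small receptive fields and gradient training from samples need further arguments.

(2) Proposition 3.1 holds on every graph. Applying it to the three-dimensional Ising model requires counterparts of (I1)–(I3).

(3) The model in Theorem 3.6 is specially constructed. We do not decide whether the optimal code of the critical Ising model itself has a summable Hamiltonian.
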